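# Weighted Proportional Allocation with Secret Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**–The revenue and efficiency guarantees of weighted proportional allocation assume that the provider announces the discrimination weights. We ask what happens if it need not. A single provider, who knows the utilities of $n$ price anticipating users, commits to a lottery over weights and private signals. It selects an equilibrium whose allocation lies in a downward closed polyhedron with probability one.

For concave utilities such that $U'(x)x$ is concave, we show that secrecy is worthless as long as each user learns his own weight. Every optimal such policy is a lottery over optimal public outcomes. Hiding a user's weight from the user himself can multiply the revenue by a factor whose supremum is exactly $2\sqrt{n-1}/(1+\sqrt{n-1})$ for $n\ge 8$, and is less than 2 for all $n$. For linear utilities, the worst-case efficiency of revenue-optimal policies is then exactly $1/(1+\sqrt{n-1})$ for $n\ge 1601$, and is of order $1/\sqrt n$ for all $n$. Hence the known guarantee of 46% survives if users are told their own weights, and no constant guarantee survives without a disclosure requirement.

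## 1 Introduction

Under proportional allocation, users pay their bids and share a resource in proportion to them (Kelly [16]). Nguyen and Vojnović [18, 19] introduced a weighted version in which a revenue-maximizing provider discriminates among the users. They showed that, for linear utilities and price anticipating users, the provider's optimal weights deliver at least a fraction $1/(1+2/\sqrt3)\approx 0.464$ of the maximum social welfare, whatever the number of users.

Their game begins with the provider making all the weights common knowledge. A provider who is free to choose the weights may also be free to choose what to say about them. We ask whether it would want to publish them, and how much of the welfare guarantee is owed to publication.

**The Mechanism.** Given weights $C_1,\dots,C_n$ and bids $w_1,\dots,w_n$, user $i$ pays $w_i$ and receives

$$x_i=C_i\frac{w_i}{\sum_j w_j}.\tag{1}$$

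We leave this rule unchanged, but let the provider draw the weights at random, together with a private signal for each user. The distribution is public. Each user sees only his own signal before bidding, and may always abstain by bidding zero.

**Applications.** Discrimination weights play the role of quality scores in sponsored search, or of priority classes in a data center. In such systems a customer seldom sees the scores of the others, and may have only a rough indication of his own. Our results separate these two kinds of opacity.

For an illustration, let one strong user and nine very weak users with linear utilities share a single resource. With probability $1/4$, the provider invites all the weak users to bid and gives the whole resource to the strong user. Otherwise, it invites one random weak user and gives the resource to him. An invited user cannot tell the two cases apart, and the strong user is told nothing. The strong user bids aggressively, because he faces nine rivals whenever his bid matters. As the values of the weak users tend to zero, this policy earns 50% more than the best public weights, and its efficiency tends to 25%.

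**Summary of our Results.** We consider one provider who knows the utilities, can commit to its policy, and selects the equilibrium. The resource constraints are downward closed and must hold in almost every realization. Utilities are concave, and so are the functions $U_i'(x)x$.

- If each user learns his own weight, no policy earns more than the best public weights. Every optimal such policy is a lottery over optimal public outcomes, and so inherits their efficiency guarantees (Theorem 1).
- Unrestricted secrecy gains nothing with two users, and always gains less than a factor of 2. For every $n\ge8$, the supremum of the gain is exactly $2\sqrt{n-1}/(1+\sqrt{n-1})$ (Theorem 2).
- For linear utilities, every revenue-optimal policy has efficiency at least $1/(1+\max\{\sqrt{n-1},40\})$. For every $n$, efficiency arbitrarily close to $1/(1+\sqrt{n-1})$ occurs on a single resource. This determines the worst case exactly for $n\ge1601$ (Theorem 3).

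**Outline of the paper.** Section 2 defines the model. Section 3 treats revenue and Section 4 treats social welfare. Section 5 discusses related work and Section 6 concludes. Three auxiliary proofs are in the Appendix.

## 2 Notation and Assumptions

There are $n\ge2$ users. The feasible allocations form a bounded polyhedron $\mathcal P\subset\mathbb R^n_+$ that contains a strictly positive vector. It is downward closed: $0\le y\le x\in\mathcal P$ implies $y\in\mathcal P$.

Each utility $U_i:\mathbb R_+\to\mathbb R_+$ is continuous, non-constant, non-decreasing, concave, and differentiable on $(0,\infty)$. Let $r_i(x)=U_i'(x)x$ and $r_i(0)=0$. This function is continuous, and we assume that it is concave over the range of $x_i$ in $\mathcal P$. Write $r(x)=(r_1(x_1),\dots,r_n(x_n))$. The set

$$\mathcal K=\{V\in\mathbb R_+^n:\ V\le r(x)\text{ for some }x\in\mathcal P\}$$

is compact, convex and downward closed, and contains a strictly positive vector.

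For a vector $u\ge0$, let $|u|=\sum_iu_i$ and $u_{-i}=|u|-u_i$. For bids $w$, let

$$W=|w|,\qquad S=w_{-1},\qquad s_i=w_i/W,$$

with $s_i=0$ and $x_i=0$ whenever $w_i=0$. A bar denotes expectation. We also use

$$H(a,b)=\frac{ab}{a+b},\qquad H(0,0)=0.$$

On $\mathbb R_+^2$ this function is continuous, non-decreasing, concave and homogeneous of degree one, hence superadditive. Note that $w_i(1-s_i)=H(w_i,w_{-i})$.

### 2.1 Public Weights

If $V\ge0$ has at least two positive coordinates, let $R(V)$ be the positive root of

$$\sum_i\frac{V_i}{V_i+R}=1.\tag{2}$$

Otherwise let $R(V)=0$. By [18, Section 2.2], public weights that induce the allocation $x$ earn $R(r(x))$. The optimal public revenue is therefore

$$R^*=\max_{V\in\mathcal K}R(V)>0.$$

The function $R$ is homogeneous of degree one and non-decreasing. Where it is positive, it is strictly increasing in each coordinate.

Equation (2) says that $R/(V_1+R)=\sum_{j\ne1}V_j/(V_j+R)$, and this sum lies between $V_{-1}/(V_{-1}+R)$ and $V_{-1}/R$. It also gives $1\ge |V|/(\max_iV_i+R)$. Hence

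$$V_1V_{-1}\le R(V)^2\le V_{-1}(V_1+R(V)),\qquad R(V)\ge|V|-\max_iV_i.\tag{3}$$

For $u\ge0$ with at least two positive coordinates, define $T(u)$ by $T_i(u)=u_i+u_i^2/u_{-i}$. Substitution in (2) gives

$$R(T(u))=|u|.\tag{4}$$

### 2.2 Secret Weights

A *policy* consists of a joint distribution of weights $C\ge 0$ and signals $t=(t_1,\dots,t_n)$, together with bids $w_i=w_i(t_i)$, such that:

1. given $t_i$ and the strategies of the others, $w_i$ maximizes the conditional expectation of $U_i(x_i)-w_i$, where $x_i$ is given by (1);
2. the resulting allocation lies in $\mathcal P$ almost surely.

Any private randomization by a user is counted as part of his signal. As in [18], feasibility is required at the equilibrium bids.

The revenue of a policy is $\bar W$ and its social welfare is $\mathbb E\sum_iU_i(x_i)$. Its efficiency is the ratio of its social welfare to $\max_{x\in\mathcal P}\sum_iU_i(x_i)$. Let $\rho^*$ be the supremum of the revenue over all policies, so that $\rho^*\ge R^*$.

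**Lemma 1** *Every policy satisfies*

$$w_i=\mathbb E[\,r_i(x_i)(1-s_i)\mid t_i\,]\quad\text{for every } i.\tag{5}$$

*Conversely, let $(w,x)$ be random, with $x\in\mathcal P$ and with $x_i=0$ whenever $w_i=0$. If (5) holds with $t_i=w_i$, then $(w,x)$ is the outcome of a policy. Moreover, some policy attains $\rho^*$.*

The proof is in Appendix A.1. By (5), a policy with positive revenue has at least two users with $\bar w_i>0$, so $T(\bar w)$ is defined. In proving upper bounds on revenue we consider only such policies.

## 3 Revenue

### 3.1 Users Who Know Their Own Weights

A policy *discloses own weights* if $C_i$ is a function of $t_i$ for every $i$. The weights may still be correlated, and the signals may contain any other information.

**Theorem 1** *A policy that discloses own weights has revenue at most $R^*$. If its revenue equals $R^*$, then almost surely $W=R^*$ and the realized allocation maximizes $R(r(x))$ over $\mathcal P$.*

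**Comments.** An optimal policy in this class inherits every efficiency bound that holds for all optimal public allocations. For linear utilities, these have efficiency at least $1/(1+2/\sqrt3)$ [18, Theorem 2]. This guarantee therefore does not require telling any user the weight of another.

**Proof.** Let $V_i=\max_{0\le y\le x_i}r_i(y)$. Then $V\in\mathcal K$, because $\mathcal P$ is downward closed. Let $B_i=\mathbb E[w_{-i}\mid t_i]$ and condition on a signal with $w_i>0$. By (5), $B_i>0$.

The weight $C_i$ is now fixed, so $V_i$ is a non-decreasing function of $s_i$. By (5), Chebyshev's correlation inequality and Jensen's inequality,

$$w_i\le\mathbb E[V_i(1-s_i)\mid t_i]\le\mathbb E[V_i\mid t_i]\,\mathbb E[1-s_i\mid t_i]\le\mathbb E[V_i\mid t_i]\,\frac{B_i}{w_i+B_i}.\tag{6}$$

Thus $\mathbb E[V_i\mid t_i]\ge w_i+w_i^2/B_i$. Taking expectations and using the Cauchy–Schwarz inequality gives $\bar V\ge T(\bar w)$. Since $\bar V\in\mathcal K$, (4) gives $\bar W\le R(\bar V)\le R^*$.

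Suppose that $\bar W=R^*$. Strict monotonicity of $R$ forces $\bar V=T(\bar w)$, so (6) is tight almost surely on $\{w_i>0\}$. The function $y\mapsto y/(w_i+y)$ is strictly concave, so on this event $w_{-i}=B_i>0$. Hence $s_i$ and $x_i$ are functions of $t_i$, and (5) becomes $w_i=r_i(x_i)(1-s_i)$.

Whenever $W>0$, we therefore have $r(x)=T(w)$, and so $W=R(r(x))\le R^*$. As $\bar W=R^*$, it follows that $W=R(r(x))=R^*$ almost surely. ∎

### 3.2 Arbitrary Policies

**Theorem 2** *If $n=2$, then $\rho^*=R^*$. For every $n$, with $m=\max\{n-1,7\}$,*

$$\rho^*\le\frac{2\sqrt m}{1+\sqrt m}\,R^*.$$

*For every $n\ge8$ the factor is best possible, even for a single resource and linear utilities.*

**Comments.** The largest gain is 50% for $n=10$, about 82% for $n=101$, and tends to 100%. By Theorem 1, any gain requires that some user be unsure of his own weight.

From now on, for a given policy, $V=r(x)$. We use two lemmas. The first is proved in Appendix A.2.

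**Lemma 2** *If $\bar w_i>0$, then*

$$\frac{\bar w_i}{\bar V_i}+\frac{\bar w_i^2}{\mathbb E[V_iw_{-i}]}\le1.$$

The second limits how much competition can be concentrated on the occasions when one user is served.

**Lemma 3** *Let $\xi\ge0$ be a random vector with $|\xi|\le1$, and let $a>0$ satisfy $V_j\le a\xi_j$ for all $j\ne1$. With $q=\mathbb E\xi_1$,*

$$\bar S\le a(1-q),\qquad \mathbb E[\xi_1S]\le a\,H((n-1)q,\,1-q).$$

**Proof.** Let $\pi_j=\mathbb E[\xi_1\mid t_j]$. By (5), $w_j/a\le\mathbb E[\xi_j\mid t_j]\le1-\pi_j$ for $j\neq 1$. Summing the expectations of the first of these inequalities gives the bound on $\bar S$. Since $\pi_j+w_j/a\le1$,

$$\mathbb E[\xi_1w_j]/a=\mathbb E[\pi_jw_j/a]\le\mathbb E\,H(\pi_j,w_j/a)\le H(q,\bar w_j/a).$$

Sum over $j\ne1$ and use the superadditivity and monotonicity of $H$. ∎

#### 3.2.1 Proof of Theorem 2

Multiplying (5) by $w_i$ and taking expectations gives

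$$\bar w_i^2\le\mathbb E w_i^2=\mathbb E[V_iH(w_i,w_{-i})].\tag{7}$$

For $n=2$, put $h=H(w_1,w_2)$. Then $T_i(\bar w)=\bar w_i^2/H(\bar w_1,\bar w_2)\le\mathbb E[V_ih]/\mathbb Eh$. The vector $\mathbb E[Vh]/\mathbb Eh$ is an average of points of $\mathcal K$, so $\bar W\le R^*$ by (4).

For general $n$, we first pass to a single linear constraint by separation, as in [18, Section 4.1.1]. The strictly positive vectors $u$ with $\sum_iu_i/(u_i+R^*)>1$ form an open, convex, upward closed set that is disjoint from $\mathcal K$. Since $\mathcal K$ contains a strictly positive vector, a separating hyperplane can be written as $\gamma\cdot u=1$ with $\gamma\ge0$. By homogeneity and monotonicity of $R$,

$$\gamma\cdot u\le1\ \text{ for }u\in\mathcal K,\qquad \gamma\cdot u\ge R(u)/R^*\ \text{ for all }u\ge0.\tag{8}$$

If $u$ is supported on two coordinates $i,j$, then $R(u)=\sqrt{u_iu_j}$. Hence all the $\gamma_i$ are positive, and $a_i=1/\gamma_i$ satisfy

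$$a_ia_j\le4R^{*2}\quad\text{for }i\ne j.\tag{9}$$

Let $\xi_i=V_i/a_i$, $q_i=\mathbb E\xi_i$ and $y_i=\bar w_i/\bar W$. Then $|\xi|\le1$. Label the users so that $y_1$ is largest.

*Case 1: $y_1\le3/4$.* Consider a user with $y_i>0$. Since $\mathbb E[V_iw_{-i}]\le a_i\bar w_{-i}$, Lemma 2 gives

$$\frac{\bar w_i}{a_i}\Big(\frac1{q_i}+\frac{y_i}{1-y_i}\Big)\le1.$$

As $T_i(\bar w)=\bar w_i/(1-y_i)$,

$$\frac{T_i(\bar w)}{a_i}\le\frac{q_i}{1-y_i+q_iy_i}=q_i+y_i\Big(\frac{1-y_i}{q_i}+\frac1{1-q_i}\Big)^{-1}\le q_i+\frac{y_i}{(1+\sqrt{1-y_i})^2}\le q_i+\frac49y_i.$$

The middle inequality uses

$$\frac Aq+\frac B{1-q}\ge(\sqrt A+\sqrt B)^2\quad\text{for }A,B\ge0,\ 0<q<1.\tag{10}$$

Here $0<q_i<1$, because at least two users have positive mean bids. Summing over the users and using (4) and (8),

$$\frac{\bar W}{R^*}\le\frac{13}9<\frac{2\sqrt7}{1+\sqrt7}\le\frac{2\sqrt m}{1+\sqrt m}.$$

*Case 2: $y_1>3/4$.* Let $a=\max_{j\ne1}a_j$ and $q=q_1$. Lemma 2 gives $a_1\ge\bar w_1/q+\bar w_1^2/\mathbb E[\xi_1S]$. Multiply by $a$ and apply (9) and both parts of Lemma 3:

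$$4R^{*2}\ge\frac{\bar w_1\bar S}{q(1-q)}+\bar w_1^2\Big(\frac1{mq}+\frac1{1-q}\Big)=\frac{\bar w_1^2/m+\bar w_1\bar S}{q}+\frac{\bar w_1\bar W}{1-q}.$$

By (10), $2R^*\ge\bar Wf(y_1)$, where

$$f(y)=\sqrt y+\sqrt{y^2/m+y(1-y)}.$$

The function $f$ is concave on $[0,1]$, and $f(1)=1+1/\sqrt m$. With $u=1/\sqrt m$,

$$f(3/4)-u=\frac{\sqrt3}2+\frac{\sqrt{3+9u^2}}4-u.$$

This expression decreases in $u$ and exceeds $1.005$ at $u=1/\sqrt7$. Therefore $f\ge1+1/\sqrt m$ on $[3/4,1]$, which proves the bound.

**Tightness.** This follows from the next proposition, which also provides the worst case for social welfare. ∎

**Proposition 1** *Fix $n\ge2$ and let $\eta=1/(1+\sqrt{n-1})$. Let $\mathcal P=\{x\ge0:|x|\le1\}$, $U_1(x)=x$, and $U_j(x)=ax$ for $j\ne1$. As $a\to0$,*

$$R^*=\big(\tfrac12+o(1)\big)\sqrt a,\qquad\rho^*=(1-\eta+o(1))\sqrt a,$$

*and the efficiency of every revenue-optimal policy tends to $\eta$.*

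**Proof.** By (3), $a/4\le R^{*2}\le a/4+aR^*$. This gives the first estimate.

Let $k=n-1$. For small $a$, choose $\theta\sim\sqrt{a/k}$ with $a=k\theta^2(1+\theta)/(1+k\theta)$, and set

$$b=\eta\,\frac{k\theta}{1+k\theta}.$$

User 1 always bids $b$. With probability $\eta$, all the other users bid $\theta b$ and user 1 receives the resource. For each $j\ne1$, with probability $(1-\eta)/k=\eta/\sqrt k$, user $j$ bids $\theta b$ and receives the resource, while the users other than $1$ and $j$ bid zero.

Given that he bids, user $j$ receives the resource with probability $\eta$. The conditions (5) thus read

$$b=\frac{\eta k\theta}{1+k\theta},\qquad \theta b=\frac{a\eta}{1+\theta},$$

and both hold. By Lemma 1, $\rho^*\ge b\sim\eta\sqrt{ka}=(1-\eta)\sqrt a$.

Conversely, take any policy and let $q=\bar x_1$. By (7) and Lemma 3 with $\xi=x$,

$$\bar W\le\sqrt{\mathbb E[x_1S]}+\bar S\le\sqrt{a\,H(kq,1-q)}+a.$$

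By (10) and its equality case, the continuous function $H(kq,1-q)$ has maximum $(1-\eta)^2$ on $[0,1]$, attained only at $q=\eta$. This proves the estimate of $\rho^*$ and forces $q\to\eta$ for optimal policies. Their social welfare lies between $q$ and $q+a$, while the maximum social welfare is 1. ∎

**Remark** Theorem 2 needs feasibility in almost every realization. With linear utilities and only $\bar x\in\mathcal P$ required, the provider can extract nearly the maximum social welfare.

To see this, fix a strictly positive $u\in\mathcal K$ and a large $B$. Every user $i$ normally bids $u_i$. For each $i$, on a separate event of probability $\beta$, user $i+1$ (cyclically) bids $B$ instead. On that event, give user $i+1$ the value $B/(1-s_{i+1})$ and user $i$ the value $u_i(1-\beta)/(\beta(1-s_i))$. Allocate nothing else. Then (5) holds. Letting $\beta\to0$ and then $B\to\infty$ gives $\bar V\to u$ and $\bar W\to|u|$, and a vanishing rescaling restores feasibility in expectation.

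## 4 Social Welfare

We now show that, for large $n$, no polyhedron and no linear utilities are worse than those of Proposition 1.

**Theorem 3** *Let $U_i(x)=v_ix$ with $v_i>0$ for every $i$, and let $g=\max\{\sqrt{n-1},40\}$. Every revenue-optimal policy has efficiency at least $1/(1+g)$. For every $n\ge1601$, the worst-case efficiency is exactly*

$$\frac1{1+\sqrt{n-1}}.$$

**Comments.** Secrecy gains the provider less than a factor of 2, but can cost society a factor of order $\sqrt n$. By Proposition 1, the public guarantee of 46.4% already fails with three users, where the efficiency can approach $\sqrt2-1\approx41.4\%$. We have not tried to optimize the threshold 1601.

The theorem does not follow from a lower bound on revenue. In Proposition 1 the optimal revenue tends to zero while the maximum social welfare is 1. We must show that the provider chooses to serve the strongest user often, although he pays almost nothing relative to his value.

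### 4.1 Proof of Theorem 3

Tightness follows from Proposition 1, so it remains to prove the lower bound. The idea is to bound one quantity, called $Q$ below, in two ways. It measures the shadow cost of the weaker users' bids on the occasions when the strongest user is not served. If he is served rarely, the optimality conditions force $Q$ to be both small and large.

Here $\mathcal K=\{(v_ix_i)_i:x\in\mathcal P\}$ is a polytope. Scale and relabel so that $V_i\le1$ on $\mathcal K$ for all $i$, and the unit vector $e_1$ lies in $\mathcal K$. Let

$$L=\max_{V\in\mathcal K}V_{-1},\qquad \mathrm{OPT}=\max_{V\in\mathcal K}|V|\le1+L.$$

Fix an optimal policy. Let $\mathrm{SW}$ be its social welfare and let $p^*$ be its value of $\mathbb EV_1$. Then $\mathrm{SW}\ge p^*$, and $\mathrm{SW}\ge\rho^*$ by (5).

By (3), $\mathrm{OPT}\le1+R^*\le1+\mathrm{SW}$. This proves the theorem if $\mathrm{SW}\ge1/g$, so assume that

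$$p^*<1/40,\qquad\rho^*<1/40.$$

Applying (3) to the midpoint of $e_1$ and a vector attaining $L$ gives

$$L\le4R^{*2}\le4\rho^{*2}\le\rho^*/10.\tag{11}$$

It suffices to show that $(1+g)p^*\ge1+L$.

#### 4.1.1 Optimality Conditions

To obtain multipliers, we pass to finitely many signals. A *finite scheme* consists of finite signal sets, bids $w_i(t_i)\in[0,1]$, and a joint distribution of a signal profile $t$ and a vertex $V$ of $\mathcal K$, such that

$$w_i\le\mathbb E[V_i(1-s_i)\mid t_i]\quad\text{almost surely, for all }i.\tag{12}$$

Its revenue is at most $\rho^*$. Indeed, we can multiply $V_i$ by a factor in $[0,1]$ that depends on $t_i$, and is zero when $w_i=0$, so that (12) becomes an equality. Conditioning on $w_i$, we can then apply Lemma 1.

The following claim is proved in Appendix A.3.

**Claim 1** *There are finite schemes with $(\mathbb EW,\mathbb EV_1)$ arbitrarily close to $(\rho^*,p^*)$.*

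Fix a small $\varepsilon>0$ and take a finite scheme with $\mathbb E[W-\varepsilon V_1]\ge\rho^*-\varepsilon p^*-\varepsilon^2$. Add to each signal set a *null signal*, whose bid is fixed at zero. Over all finite schemes on these signal sets, maximize $\mathbb E[W-\varepsilon V_1]$. The maximum is attained, because (12) is equivalent to the closed conditions

$$\mathbb E\big[(V_iH(w_i,w_{-i})-w_i^2)\mathbf 1\{t_i=\tau\}\big]\ge0\quad\text{for all } i,\tau.$$

From now on, expectations refer to a maximizer. Write $\rho=\mathbb EW$, $p=\mathbb EV_1$ and $\nu=\rho-\varepsilon p$. Since $\rho\le\rho^*$ and $\nu\ge\rho^*-\varepsilon p^*-\varepsilon^2$,

$$p\le p^*+\varepsilon,\qquad\rho\to\rho^*\text{ as }\varepsilon\to0.\tag{13}$$

By (12), we have $\bar S\le L$, and $w_j\le L$ almost surely for $j\ne1$.

Delete the non-null signals of probability zero, and freeze all zero bids. The maximizer is a local maximum of a smooth program in the distribution, which ranges over a simplex, and the positive bids. For each signal $\tau$ with a positive bid, the program has the constraint

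$$\mathbb E[(V_i(1-s_i)-w_i)\mathbf 1\{t_i=\tau\}]\ge0.$$

Locally, these constraints imply the bounds $w_i\le1$, which we therefore omit.

The Fritz John conditions [4] give multipliers $\alpha_0\ge0$ for the objective and $\alpha_i(\tau)\ge0$ for the constraints, not all zero. Put $\alpha_i(\tau)=0$ for zero bids, and define

$$z_i=\alpha_i(t_i)w_i,\qquad Y_i=\alpha_i(t_i)V_i(1-s_i),\qquad Z=\sum_{j\ne1}z_j,\qquad Y=\sum_{j\ne1}Y_j.$$

The shares $s_i$ are invariant under a common scaling of the bids. Stationarity in this direction gives $\alpha_0\rho=\mathbb E[z_1+Z]$. If $\alpha_0=0$, all the multipliers would vanish, so we may take $\alpha_0=1$. Together with complementary slackness, this gives

$$\mathbb E[z_1+Z]=\rho,\qquad\mathbb E[Y_i\mid t_i]=z_i.\tag{14}$$

The Lagrangian is the expectation of

$$\Lambda(t,V)=W-\varepsilon V_1+\sum_i(Y_i-z_i).$$

This function is affine in $V$, and its expectation is $\nu$. Stationarity over the simplex therefore says that

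$$\Lambda(t,V)\le\nu\ \text{ for every profile }t\text{ and every }V\in\mathcal K,\ \text{ with equality almost surely.}\tag{15}$$

Let $b$ be the smallest bid that user 1 makes with positive probability, and put

$$D=z_1-\frac{w_1}2,\qquad d=\mathbb ED,\qquad F=1-V_1,\qquad\Gamma=\nu-W+z_1=\nu-\frac{w_1}2+D-S.$$

**Claim 2** *We have:*

*(i) $Y_1\le V_1(\Gamma+Z+\varepsilon)$ and $Y\ge F(\Gamma+Z)$ almost surely;*

*(ii) $D\ge0$ and $\bar w_1^2\le4pd$;*

*(iii) $w_1-b\le4D$ almost surely.*

**Proof.** (i) Applying (15) to $(t,e_1)$ gives $\alpha_1(1-s_1)\le\Gamma+Z+\varepsilon$. Multiplying by $V_1$ proves the first inequality. Equality in (15) reads $Y_1+Y=\Gamma+Z+\varepsilon V_1$, which then gives the second.

(ii) Raising $w_1$ does not decrease any $Y_j$ with $j\ne1$, and $w_1\,\partial Y_1/\partial w_1=-Y_1s_1$. Stationarity in a positive bid of user 1 thus gives $w_1-z_1-\mathbb E[Y_1s_1\mid t_1]\le0$. By (14), this is

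$$2D\ge\alpha_1\,\mathbb E[V_1(1-s_1)^2\mid t_1]\ge0.$$

On $\{w_1>0\}$ we therefore have $\alpha_1\ge1/2$, and hence $4D\ge\mathbb E[V_1(1-s_1)^2\mid t_1]$. Elsewhere $D=0$. By (12) and the Cauchy–Schwarz inequality,

$$\bar w_1\le\mathbb E[V_1(1-s_1)\mathbf 1\{w_1>0\}]\le\sqrt{4pd}.$$

(iii) Let $\tau_0$ be a signal of user 1 with positive probability and bid $b$. Let $\tau$ be a signal with bid $w>b$ and multiplier $\alpha$. In each realization with $t_1=\tau_0$, replace $\tau_0$ by $\tau$. By (15), $\Lambda$ does not increase, while no $Y_j$ with $j\ne1$ decreases. Averaging and using (14),

$$w-\alpha w+\alpha\,\mathbb E\Big[\frac{V_1S}{w+S}\,\Big|\,t_1=\tau_0\Big]\le b.$$

The expectation is at least $b^2/w$. This is trivial if $b=0$. Otherwise it follows from (12) and $S/(w+S)\ge(b/w)\,S/(b+S)$. We conclude that $\alpha\ge w/(w+b)$, so that at the signal $\tau$,

$$D\ge\frac{w(w-b)}{2(w+b)}\ge\frac{w-b}4.\qquad∎$$

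#### 4.1.2 An Upper Bound on $Q$

Let

$$\lambda=\rho/2,\qquad Q=\mathbb E[FZ].$$

For small $\varepsilon$ we have $p\le1/40$, so Claim 2(ii) gives $d\ge10(\rho-L)^2$. By (11) and (13), the right side tends to a limit of at least $8.1\rho^{*2}>2L$. We may therefore assume that

$$L+\varepsilon\le d/2.\tag{16}$$

Claim 2(iii), together with $b\le\rho$ and $\bar w_1\ge\rho-L$, gives

$$\rho-L-4d\le b\le w_1\le\rho+4D.\tag{17}$$

Substitute (17) in the definition of $\Gamma$, and use (16) and $\rho-\varepsilon\le\nu\le\rho$. With $\Delta=D+S+3d$, we obtain

$$\lambda-\Delta\le\Gamma,\qquad\Gamma+\varepsilon\le\lambda+D+3d\le\lambda+\Delta,\qquad\mathbb E\Delta\le4.5\,d.\tag{18}$$

By (14), $\mathbb EY=\mathbb EZ=\rho-\bar w_1/2-d$. Hence

$$\mathbb EY-\mathbb E\Gamma=\varepsilon p+\bar S-2d\le-1.5\,d.$$

Taking expectations in $Y\ge F(\Gamma+Z)$ and using (18),

$$Q\le\mathbb EY-\mathbb E\Gamma+\mathbb E[V_1\Gamma]\le-1.5\,d+p\lambda+d+3pd\le p\lambda-0.4\,d.\tag{19}$$

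Since $Q\ge0$, it follows that $d\le\rho/32$. By (16) and (17), $b\ge\rho/2$.

#### 4.1.3 A Lower Bound on $Q$

For $j\ne1$, let $X_j=Y_j-Fz_j$, and write $X_j^+$ and $X_j^-$ for its positive and negative parts. By Claim 2(i) and (18),

$$\sum_{j\ne1}X_j\ge F\Gamma\ge\lambda F-\Delta.\tag{20}$$

**Claim 3** *Almost surely,*

$$\sum_{j\ne1}X_j^-\le FV_1(\lambda+Z)+\frac\Delta4+S+\frac{2L}\rho\,Y.$$

**Proof.** Fix a realization and let $J=\{j\ne1:X_j<0\}$. Replace the signals of the users in $J$ by null signals, keeping $V$ fixed.

The term $Y_1$ falls by at most $Y_1$. For $k\notin J\cup\{1\}$, the new share of user $k$ is at most $w_k/w_1\le2L/\rho<1$. Since $\alpha_kV_k\ge Y_k$, the term $Y_k$ falls by at most $(2L/\rho)Y_k$. By (15), $\Lambda$ does not increase, so

$$\sum_{j\in J}(z_j-Y_j)\le S+Y_1+\frac{2L}\rho\,Y.$$

For $j\in J$ we have $X_j^-=Fz_j-Y_j\le F(z_j-Y_j)$. Finally, Claim 2(i), (18) and $FV_1\le1/4$ give $FY_1\le FV_1(\lambda+Z)+\Delta/4$. ∎

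By (20), and since $u\mapsto\min\{\lambda F^2,u\}$ is subadditive on $\mathbb R_+$,

$$\lambda F^2-\Delta\le\sum_{j\ne1}\min\{\lambda F^2,X_j^+\}=\sum_{j\ne1}\min\{\lambda F^2,X_j\}+\sum_{j\ne1}X_j^-.$$

Add $\lambda FV_1$ to both sides, note that $F^2+FV_1=F$, and apply Claim 3. By (16), (18) and $\mathbb EY\le\rho$, the error terms $\frac54\Delta+S+(2L/\rho)Y$ have expectation at most $7.5\,d$. Hence

$$\lambda(1-p)\le\sum_{j\ne1}\mathbb E\min\{\lambda F^2,X_j\}+\mathbb E[FV_1(2\lambda+Z)]+7.5\,d.\tag{21}$$

We bound the right side one user at a time. Let $m=g^2$. If $n-1<m$, pad the sum to $m$ terms, using indices with a constant signal and $z_j=X_j=0$. Define

$$\pi_j=\mathbb E[V_1\mid t_j],\qquad u_j=\mathbb E[F^2\mid t_j],\qquad\sigma_j=\mathbb E[FV_1\mid t_j]\le\pi_j.$$

By (14), $\mathbb E[X_j\mid t_j]=\pi_jz_j$. The right side of (21) is therefore at most $\sum_{j\neq1}\mathbb EG_j+7.5\,d$, where

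$$G_j=\min\{\lambda u_j,\pi_jz_j\}+\sigma_j\Big(\frac{2\lambda}m+z_j\Big).$$

**Claim 4** *For every $j\neq 1$,*

$$G_j\le\frac g2(u_j+\sigma_j)z_j+\frac{\lambda\pi_j}{2g}.$$

**Proof.** If $z_j<\lambda/m$, then $G_j\le4\lambda\pi_j/m\le\lambda\pi_j/(2g)$. Otherwise, the second term of $G_j$ is at most $3\sigma_jz_j\le g\sigma_jz_j/2$. The first term is at most

$$\sqrt{\lambda u_j\pi_jz_j}\le\frac g2u_jz_j+\frac{\lambda\pi_j}{2g}.\qquad∎$$

Now $u_j+\sigma_j=\mathbb E[F\mid t_j]$, so $\sum_{j\ne1}\mathbb E[(u_j+\sigma_j)z_j]=Q$. Also $\sum_{j\ne1}\mathbb E\pi_j=mp$. Thus

$$\lambda(1-p)\le\frac g2\,Q+\frac g2\,p\lambda+7.5\,d.$$

Combining this with (19), $g\ge40$ and (16),

$$\lambda(1-p)\le gp\lambda-(0.2g-7.5)\,d\le gp\lambda-L.$$

As $\lambda\le1$, we get $(1+g)p\ge1+L$. By (13), letting $\varepsilon\to0$ gives $(1+g)p^*\ge1+L\ge\mathrm{OPT}$. This completes the proof of Theorem 3. ∎

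## 5 Discussion and Related Work

The closest work is that of Nguyen and Vojnović [18, 19]. The mechanism, the revenue formula (2) and the 46% guarantee are theirs, as is the use of a separating hyperplane in Section 3.2.1. They also treat a class of nonlinear utilities and competing providers, and in [19] they give an algorithm for adjusting the weights. We are not aware of earlier revenue or efficiency bounds for this mechanism under weights that are random and concealed.

For unweighted proportional allocation, Johari and Tsitsiklis [14] proved an efficiency bound of $3/4$. Guarantees under incomplete information about utilities were given by Syrgkanis and Tardos [21], Caragiannis and Voudouris [5], and Christodoulou, Sgouritsa and Tang [6]. In those papers the allocation rule is fixed and the uncertainty is exogenous. Here the utilities are known, and the provider creates the uncertainty.

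Replacing signals by recommended actions, as in Lemma 1, is the standard approach of Myerson [17] and Bergemann and Morris [3]. Pooling a favorable state with an unfavorable one, as in Proposition 1, is the basic device of Bayesian persuasion (Kamenica and Gentzkow [15]). The general idea that a principal can profit from secret or opaque incentives appears in Rahman and Obara [20] and in Ederer, Holden and Meyer [11].

Private signaling has been studied in advertising auctions with an exogenous random state. For second-price auctions, Badanidiyuru, Bhawalkar and Xu [1] show that private signals can outperform public ones by an arbitrary factor. Bergemann, Dütting, Paes Leme and Zuo [2] design correlated, calibrated scores that approach both efficiency and full surplus extraction in symmetric environments. Du, Tang, Wang and Zhang [10] characterize optimal calibrated signaling for symmetric priors. Our setting behaves differently: the gain is less than 2, and it can come with an unbounded loss of welfare. The remark in Section 3 is closer to those results, and to the use of correlation by Crémer and McLean [8].

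With linear utilities and public weights, the users play a lottery contest with individual prizes $v_iC_i$. Optimal public biases in such contests were determined by Franke, Kanzow, Leininger and Schwartz [12] and by Fu and Wu [13]. Clark and Kundu [7] and Deng, Fang, Fu and Wu [9] combine discrimination with disclosure in two-player contests. In particular, [9] finds that symmetric information maximizes total effort in a common-value all-pay auction. This is similar in spirit to the case $n=2$ of Theorem 2. The gain from secrecy that we identify needs at least three users.

## 6 Conclusion

In the model studied here, telling each user his own weight is enough to preserve the welfare guarantees of weighted proportional allocation. Without this requirement, a provider can nearly double its revenue. With linear utilities, its optimal policy may then deliver only a fraction of order $1/\sqrt n$ of the maximum social welfare.

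We have not determined the exact revenue ratio for $3\le n\le7$, or the exact efficiency for $n\le1600$. It would be interesting to know whether Proposition 1 is extremal for every $n$. The efficiency of unrestricted policies under nonlinear utilities, and the disclosure choices of competing providers, also remain open.

## Appendix

### A.1 Proof of Lemma 1

If $w_i=0$, both sides of (5) vanish. If $w_i>0$, the conditional payoff from bidding $u>0$ is

$$\varphi(u)=\mathbb E\Big[U_i\Big(\frac{C_iu}{u+w_{-i}}\Big)\,\Big|\,t_i\Big]-u.$$

The allocation in this expression is at most $\max\{1,u/w_i\}\,x_i$. The integrand is therefore locally bounded in $u$, uniformly over realizations. It is also concave and differentiable, so we may differentiate under the expectation:

$$\varphi'(w_i)=\frac{\mathbb E[r_i(x_i)(1-s_i)\mid t_i]}{w_i}-1.$$

The payoff from bidding zero is at most $\varphi(0+)$. Hence a positive bid is optimal if and only if it satisfies (5).

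For the converse, send the signals $t_i=w_i$. Set $C_i=x_i/s_i$ if $w_i>0$, and $C_i=0$ otherwise. A positive bid is optimal by (5). A zero bid is optimal because the user then knows that his weight is zero.

For existence, note that (5) bounds all bids by $M=\max_i\max_{x\in\mathcal P}r_i(x_i)$. Consider the laws of $(w,x)$ on $[0,M]^n\times\mathcal P$ that satisfy

$$\mathbb E\big[f(w_i)\big(r_i(x_i)H(w_i,w_{-i})-w_i^2\big)\big]=0$$

for every $i$ and every continuous $f$. They form a weakly compact set that contains the outcome of every policy. Some law in this set maximizes $\mathbb EW$. After resetting $x_i$ to zero wherever $w_i=0$, it satisfies the hypotheses of the converse. ∎

### A.2 Proof of Lemma 2

Write $w=w_i$, $A=\mathbb E[V_i\mid t_i]$ and $B=\mathbb E[V_iw_{-i}\mid t_i]$. By (5), $A\ge w$. On $\{w>0\}$, apply Jensen's inequality in (5) to the concave function $y\mapsto y/(w+y)$, under the conditional distribution weighted by $V_i/A$. This gives $w\le AB/(Aw+B)$. Hence $A>w$ and

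$$B\ge\frac{w^2A}{A-w}=w^2+\frac{w^3}{A-w}.$$

By Hölder's inequality,

$$\bar w^3\le\mathbb E\Big[\frac{w^3}{A-w};\,w>0\Big]\,(\bar A-\bar w).$$

Therefore $\bar B\ge\bar w^2+\bar w^3/(\bar A-\bar w)=\bar w^2\bar A/(\bar A-\bar w)$, which rearranges to the assertion. ∎

### A.3 Proof of Claim 1

Let $(w,V)$ come from the fixed optimal policy. Fix a strictly positive $V^0\in\mathcal K$ and $\beta\in(0,1)$. Put

$$\theta=\frac\beta2\min_iV_i^0,\qquad V'=(1-\beta)V+\beta V^0,\qquad w_i'=\max\{(1-\beta)w_i,\theta\},$$

and let $s'$ be the shares under $w'$. We claim that

$$w_i'\le\mathbb E[V_i'(1-s_i')\mid t_i].$$

If $w_i'=\theta$, this holds because $s_i'\le1/2$ and $V_i'\ge2\theta$. Otherwise $s_i'\le s_i$, and it follows from (5).

Round each $w_i'\in[\theta,1]$ down to an integer power of $1-\beta$, and multiply the result by $1-\beta$. The resulting bids $w_i''$ take finitely many values and satisfy

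$$(1-\beta)^2w_i'\le w_i''\le(1-\beta)w_i'.$$

Their shares therefore satisfy $1-s_i''\ge(1-\beta)(1-s_i')$, and so

$$w_i''\le\mathbb E[V_i'(1-s_i'')\mid t_i].$$

Since $w_i''$ is a function of $t_i$, the inequality persists when $w_i''$ itself is used as the signal. Finally, replace $V'$ by a random vertex of $\mathcal K$ whose conditional mean, given all the previous variables, is $V'$. This gives a finite scheme, and its pair $(\mathbb EW,\mathbb EV_1)$ tends to $(\rho^*,p^*)$ as $\beta\to0$. ∎
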